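\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=1.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{Optimal Liquidation with Short-Horizon Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal liquidation over $[0,T]$ requires price forecasts up to time $T$. We ask what fraction of the optimal expected gain over the signal-free schedule can be guaranteed, for every price process and every information flow, when the forecasts reach only $\Delta$ time units ahead.
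First, we answer this exactly for every bounded and coercive quadratic cost. The optimal fraction is secured by one linear rule which does not depend on the law of the price. For linear temporary impact it equals $4\Delta T/(T+\Delta)^2$.
Next, we add transient impact with a convex decay kernel. The fraction which is lost turns out to be a crossing rate of a L\'evy process, and temporary impact is asymptotically the worst case. We determine the guarantee up to absolute constants for all completely monotone kernels, and find its exact asymptotics for power-law decay with negligible temporary impact.
Finally, we find its sharp order for nonlinear temporary impact of power type. For square-root impact the order is $(\Delta/T)^{3/2}$.
\\
\\
\textbf{Keywords: }Price Impact, Optimal Liquidation, Forecast Horizon, Value of Information, Prophet Inequality
\end{abstract}

\maketitle

\section{Preliminaries and the General Result}
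\noindent
Fix a time horizon $T<\infty$. By a \emph{model} we mean a probability space $(\Omega,\cF,\mathbb P)$, a complete and right continuous filtration $\mathbb F=(\cF_t)_{0\le t\le T}$ and a progressively measurable price process $S$ with $\E\int_0^TS_t^2dt<\infty$. The $\sigma$-algebra $\cF_0$ is arbitrary and $S$ need not be a semimartingale. A price which is observed with a delay is covered by passing to its optional projection. We write $\E_t$ for the conditional expectation given $\cF_t$.

An investor starts with $\Phi_0\in\mathbb R$ shares and chooses a progressively measurable trading rate $\phi$ with $\int_0^T\phi_t^2dt<\infty$. Her position $\Phi_t=\Phi_0+\int_0^t\phi_udu$ has to vanish at time $T$. The proceeds of her trades are
\begin{equation}\label{V}
V^\phi:=-\int_0^T\phi_tS_tdt-\frac12\cE(\phi,\phi).
\end{equation}
Here $\cE$ is a deterministic symmetric bilinear form on $L^2[0,T]$ which is bounded and coercive, that is, $\cE(\phi,\phi)^{1/2}$ is equivalent to the $L^2$ norm. The main example is
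\begin{equation}\label{prop}
\cE(\phi,\phi)=\Lambda\int_0^T\phi_t^2dt+\int_0^T\!\!\int_0^TG(|t-u|)\phi_t\phi_u\,du\,dt,
\end{equation}
where $\Lambda>0$ is the temporary impact of \cite{AC} and the integrable, positive semidefinite kernel $G$ describes transient impact as in \cite{GSS}. A quadratic inventory penalty and deterministic time-dependent liquidity are allowed as well.

Let $\phi^0$ be the deterministic liquidation strategy of least cost. We call it the \emph{signal-free schedule}. Every strategy is of the form $\phi^0+\phi$, where $\phi$ is a \emph{round trip}: $\int_0^T\phi_tdt=0$. The first order condition $\cE(\phi^0,\phi)=0$ gives $V^{\phi^0+\phi}=V^{\phi^0}+V^\phi$. Hence, whatever $\Phi_0$ is, the optimal gain over the signal-free schedule is
$$
v(\mathbb F):=\sup\left\{\E[V^\phi]:\ \phi\mbox{ is an $\mathbb F$-progressively measurable round trip}\right\}.
$$

For $G=0$, Dolinsky and Greenstein \cite{DG} solved this problem in terms of the single martingale $\E_t\int_0^TS_udu$ (see also \cite{BSV}), and used the solution to compare regular, delayed and insider information for fractional Brownian motion. General kernels are treated in \cite{AN} and, in a stationary setting, in \cite{Sm}. All these solutions take as input a forecast over the whole remaining horizon. An investor who can predict the next minute, but has no model for the rest of the day, cannot use them. We are interested in what she can achieve.

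Fix a \emph{forecast horizon} $\Delta\in(0,T)$. The forecast curve $F_t:=\E_t[S]$ is a random element of $L^2[0,T]$. Let $\mathbb G=(\cG_t)_{0\le t\le T}$ be the usual augmentation of the filtration generated by the restrictions $F_s|_{[0,s+\Delta]}$, $s\le t$. Here and below, time intervals are intersected with $[0,T]$. Thus $\mathbb G$ records the past prices and the forecasts $\E_s[S_u]$, $u\le s+\Delta$, issued so far. Define $v(\mathbb G)$ in the same way as $v(\mathbb F)$ and introduce the \emph{guarantee}
\begin{equation}\label{c}
c(\Delta):=\inf\frac{v(\mathbb G)}{v(\mathbb F)},
\end{equation}
where the infimum is taken over all models with $v(\mathbb F)>0$.

We need some notation. Let $\cH$ be the Hilbert space of deterministic round trips with the inner product $\langle g,h\rangle:=\cE(g,h)$ and the norm $\|\cdot\|$. For a path $k\in L^2[0,T]$ define $x(k)\in\cH$ by $\langle x(k),h\rangle=-\int_0^Th_tk_tdt$, $h\in\cH$. This is the best round trip in hindsight. The process $X_t:=x(F_t)$ is a square integrable $\cH$-valued martingale. Finally, set
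\begin{equation}\label{K}
K_t:=\sup_{\|h\|=1}\ \min\left\{\|g\|^2:\ g\in\cH,\ g=0\mbox{ on }[0,t],\ g=h\mbox{ on }[t+\Delta,T]\right\},\qquad K:=\sup_{0<t<T-\Delta}K_t.
\end{equation}
In words, $K$ is the largest factor by which the cost of a trading plan can increase when one starts late and has $\Delta$ time units to catch up with it.

\begin{thm}\label{main}
Let $\cE$ be bounded and coercive. Then $1\le K<\infty$ and
$$c(\Delta)=\frac1K.$$
Moreover, there is a strongly continuous family $(C_t)_{0\le t\le T}$ of bounded operators on $\cH$, which depends only on $\cE$, $T$ and $\Delta$, such that in every model
\begin{equation}\label{rule}
\phi^*:=C_0X_0+\int_0^TC_t\,dX_t
\end{equation}
is a $\mathbb G$-progressively measurable round trip and satisfies $\E[V^{\phi^*}]\ge c(\Delta)\,v(\mathbb F)$.
\end{thm}

Two consequences deserve attention. The value $v(\mathbb G)$ belongs to an investor who knows the law of the price, and who can therefore extrapolate her forecasts optimally. The rule (\ref{rule}) has no such knowledge and still has the same guarantee.

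Next, take a deterministic model. Then the forecasts are the future prices themselves and $\phi^*=C_0x(S)$. So a frontrunner who sees $\Delta$ time units ahead, as in \cite{BDR,DG}, has a linear strategy with
$$
V^{\phi^*}\ge c(\Delta)\max_{h\in\cH}V^h\quad\mbox{for every path } S\in L^2[0,T].
$$
Step V below shows that this prophet inequality is sharp. Thus, relative to their own benchmarks, conditional expectations give exactly the same guarantee as perfect previews.

The rest of the paper evaluates the guarantee. Example \ref{ex} gives a closed form and an elementary optimal rule for temporary impact, Section 2 treats transient impact, and Section 3 treats nonlinear impact.

The closest earlier work comes from control theory. The papers \cite{GH,SLH} find optimal ratios of costs, against a clairvoyant controller, for discrete-time linear systems with a finite dimensional state, and \cite{SLH} does so by a reduction to the Nehari problem. Regret under an exact preview of the disturbances is studied in \cite{LCL,LS}. Prophet inequalities for trading with i.i.d.\ or randomly ordered prices and no impact appear in \cite{TP}. Step II of our proof belongs to this circle of ideas: it is Arveson's distance formula \cite{Ar}, with its standard proof from Parrott's theorem \cite{Pa}. To our knowledge, the passage from previews to forecasts in an arbitrary filtration (Steps III--IV), the evaluation of the guarantee and the nonlinear result are new.

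\begin{proof}[Proof of Theorem \ref{main}]
The proof has five steps. Let $\cH[a,b]$ be the subspace of round trips which vanish outside $[a,b]$. Denote by $P_t$ and $Q_t$ the orthogonal projections onto $\cH[t,T]$ and $\cH[0,t+\Delta]$, and put $\cN_t:=\ker Q_t$.

\medskip\noindent
\textbf{Step I:} We show that $1\le K<\infty$ and that $\rho:=\sqrt{1-1/K}$ satisfies
\begin{equation}\label{angle}
\|(I-P_t)y\|\le\rho\|y\|,\qquad y\in\cN_t,\ t\in[0,T].
\end{equation}
For $t=0$ we have $P_t=I$, and for $t\ge T-\Delta$ we have $\cN_t=\{0\}$. So let $0<t<T-\Delta$. There is a competitor $g$ in (\ref{K}) which is constant on $[t,t+\Delta]$. Its $L^2$ norm is at most $\sqrt{T/\Delta}$ times that of $h$, and hence $K<\infty$.

Let $B:\cH[t,T]\to\cN_t$ be the restriction of $I-Q_t$. Its adjoint is the restriction of $P_t$ to $\cN_t$. The constraints in (\ref{K}) say that $Bg=(I-Q_t)h$. Thus $B$ is onto, and the least norm solution of $Bg=y$ has $\|g\|^2=\langle(BB^*)^{-1}y,y\rangle$. It follows that
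\begin{equation}\label{Kt}
\frac1{K_t}=\inf_{y\in\cN_t,\,\|y\|=1}\|P_ty\|^2=1-\|(I-P_t)(I-Q_t)\|^2,
\end{equation}
which proves the claim.

\medskip\noindent
\textbf{Step II:} We construct an operator $A$ on $\cH$ with
\begin{equation}\label{A}
\|I-A\|\le\rho\quad\mbox{and}\quad A\cN_t\subset\cH[t,T]\ \mbox{ for all }t\in[0,T].
\end{equation}
We look for $R=I-A$ of norm at most $\rho$ such that $(I-P_t)R=I-P_t$ on $\cN_t$. For each $t$ this condition is closed in the weak operator topology, in which the ball is compact. It therefore suffices to satisfy it for finitely many times $0=t_0<\dots<t_n=T$.

Parrott's theorem \cite{Pa} states that if the first row and the first column of a $2\times2$ operator matrix have norm at most $\rho$, then the fourth entry can be chosen so that the matrix has norm at most $\rho$. We construct inductively $R_j:\cN_0\to\ker P_{t_j}$ of norm at most $\rho$ which satisfies the conditions at $t_0,\dots,t_j$. Start with $R_0=0$. Given $R_j$, split the domain into $\cN_{t_{j+1}}$ and its orthogonal complement in $\cN_0$, and split $\ker P_{t_{j+1}}$ into $\ker P_{t_j}$ and its orthogonal complement. Take $R_j$ as the first row and the restriction of $I-P_{t_{j+1}}$ to $\cN_{t_{j+1}}$ as the first column. They agree in their common entry because $\cN_{t_{j+1}}\subset\cN_{t_j}$. By (\ref{angle}), Parrott's theorem yields $R_{j+1}$. Finally, extend $R_n$ by zero on $\cN_0^\perp$.

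\medskip\noindent
\textbf{Step III:} We construct a strongly continuous family $(C_t)$ such that
\begin{equation}\label{C}
C_t\cH\subset\cH[t,T],\qquad C_t-A=(C_t-A)Q_t,\qquad \|C_th-P_th\|\le\rho\|P_th\|,\ \ h\in\cH.
\end{equation}
Since $\rho<1$, (\ref{angle}) implies that the sum $\ker P_t+\cN_t$ is direct and closed. Its orthogonal complement is $\cH[t,T]\cap\cH[0,t+\Delta]=\cH[t,t+\Delta]$. Hence every $h\in\cH$ has a unique decomposition
$$h=m+w+y,\qquad m\in\ker P_t,\quad w\in\cH[t,t+\Delta],\quad y\in\cN_t.$$
Define $C_th:=w+Ay$. The first two properties in (\ref{C}) follow from (\ref{A}) and from the fact that $C_t=A$ on $\cN_t$. Next, $P_th=w+P_ty$ is an orthogonal sum. Since $Ay\in\cH[t,T]$,
$$
\|C_th-P_th\|^2=\|Ay-y\|^2-\|y-P_ty\|^2\le\rho^2\|y\|^2-\|y-P_ty\|^2\le\rho^2\|P_ty\|^2\le\rho^2\|P_th\|^2.
$$

It remains to check continuity. The space $\cH[a,b]$ is the intersection of the spaces $\cH[a-\delta,b+\delta]$ and the closed union of the spaces $\cH[a+\delta,b-\delta]$, $\delta>0$. So the projection onto it is strongly continuous in $(a,b)$. Now $w$ is the projection of $h$ onto $\cH[t,t+\Delta]$, and $(I-Q_t)P_th=(I-Q_t)P_ty$ gives
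$$y=\sum_{j\ge0}\big((I-Q_t)(I-P_t)(I-Q_t)\big)^j(I-Q_t)P_th.$$
By (\ref{angle}) this series converges uniformly in $t$.

\medskip\noindent
\textbf{Step IV:} We prove the statements about $\phi^*$. For a strongly continuous family $D=(D_t)$ of operators, let $\mathcal I(D):=D_0X_0+\int_0^TD_tdX_t$ be the limit in $L^2(\mathbb P;\cH)$ of the sums
$$D_0X_0+\sum_jD_{t_j}(X_{t_{j+1}}-X_{t_j})$$
as the mesh tends to zero. The terms are orthogonal, so the second moment of a sum is at most $\sup_t\|D_t\|^2\,\E\|X_T\|^2$. This reduces the existence of the limit to the case where $X$ takes values in a finite dimensional subspace, on which $D$ is norm continuous. Orthogonality and (\ref{C}) also give
\begin{equation}\label{comp}
\E\|\mathcal I(C)-\mathcal I(P)\|^2\le\rho^2\,\E\|\mathcal I(P)\|^2.
\end{equation}

If $D_s\cH\subset\cH[s,T]$ for all $s$, then $\int_t^TD_sdX_s$ vanishes on $[0,t]$, and so the restriction of $\mathcal I(D)$ to $[0,t]$ is $\cF_t$-measurable. Hence $\mathcal I(D)$ has a progressively measurable version, namely the left derivative of its primitive. This applies to $\hat\phi:=\mathcal I(P)$ and to $\phi^*=\mathcal I(C)$.

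Let $\phi$ be an $\mathbb F$-progressively measurable round trip. We have $V^\phi=\langle\phi,X_T\rangle-\frac12\|\phi\|^2$, which has expectation $-\infty$ unless $\E\|\phi\|^2<\infty$. Assume the latter. The vector $(I-P_t)\phi$ depends only on $\phi|_{[0,t]}$, so it is $\cF_t$-measurable and $\E\langle\phi,(I-P_{t_j})(X_{t_{j+1}}-X_{t_j})\rangle=0$. Summing and passing to the limit gives $\E\langle\phi,X_T-\hat\phi\rangle=0$. Therefore
$$\E[V^\phi]=\tfrac12\E\|\hat\phi\|^2-\tfrac12\E\|\phi-\hat\phi\|^2.$$
We conclude that $v(\mathbb F)=\frac12\E\|\hat\phi\|^2$ and, by (\ref{comp}), that $\E[V^{\phi^*}]\ge(1-\rho^2)v(\mathbb F)=v(\mathbb F)/K$.

Next, we verify that $\phi^*$ uses only the available forecasts. By (\ref{A}), $A(I-Q_t)X_t$ vanishes on $[0,t]$. Together with (\ref{C}), this shows that on $[0,t]$ the strategy $\phi^*$ coincides with
\begin{equation}\label{causal}
AQ_tX_t+(C_0-A)Q_0X_0+\int_0^t(C_s-A)Q_s\,dX_s.
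\end{equation}
For $s\le r$ the vector $Q_sX_r$ is a fixed bounded linear function of $F_r|_{[0,s+\Delta]}$, and so it is $\cG_r$-measurable. Thus the approximating sums of (\ref{causal}) are $\cG_t$-measurable, and so is their limit. In particular $c(\Delta)\ge1/K$.

\medskip\noindent
\textbf{Step V:} We prove that $c(\Delta)\le1/K$. Let $0<t<T-\Delta$ and let $y\in\cN_t$ be a unit vector. By the Riesz theorem, $y=x(k)$ for some $k\in L^2[0,T]$. Since $y\in\cN_t$, the function $k$ is constant on $[0,t+\Delta]$. Subtracting a constant, we can assume that it vanishes there.

Let $\zeta=\pm1$ with equal probabilities, $S:=\zeta k$ and $\cF_s:=\sigma(\zeta)$ for all $s$. Then $v(\mathbb F)=1/2$, while $\cG_s$ is trivial for $s<t$. Hence the two realizations $\phi^\pm$ of a $\mathbb G$-progressively measurable round trip satisfy $g:=(\phi^+-\phi^-)/2\in\cH[t,T]$, and
$$\E[V^\phi]=\langle g,y\rangle-\tfrac14\left(\|\phi^+\|^2+\|\phi^-\|^2\right)\le\langle g,y\rangle-\tfrac12\|g\|^2\le\tfrac12\|P_ty\|^2.$$
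An application of (\ref{Kt}) completes the proof.
\end{proof}

In the setup of \cite{DG} there is an optimal rule which needs no operator theory.

\begin{exm}\label{ex}
Let $G=0$ in (\ref{prop}). We claim that
\begin{equation}\label{temp}
c(\Delta)=\frac{4\Delta T}{(T+\Delta)^2}.
\end{equation}
Moreover, with $\rho:=\frac{T-\Delta}{T+\Delta}$, this fraction is guaranteed by the feedback rule
\begin{equation}\label{feed}
\phi_t=-\frac{\Phi_t}{T-t}+\frac1{\Lambda(T-t)}\,\E_t\int_t^T\left(S_{u\wedge\tau(t)}-S_t\right)du,\qquad\tau(t):=\frac{Tt}{t+\rho^2(T-t)}.
\end{equation}
The rule acts as if the price were a martingale after time $\tau(t)$. It respects the forecast horizon, since the Cauchy--Schwarz inequality gives
$$0\le\tau(t)-t=\frac{1-\rho^2}{\frac1{T-t}+\frac{\rho^2}t}\le\frac{(1-\rho^2)T}{(1+\rho)^2}=\Delta.$$

By linearity we can take $\Phi_0=0$. For a round trip put $a_t:=\phi_t+\Phi_t/(T-t)$. Then $a_t^2=\phi_t^2+\frac{d}{dt}\frac{\Phi_t^2}{T-t}$ and $\frac{\Phi_t^2}{T-t}\le\int_t^T\phi_u^2du$, so $\phi\mapsto a$ is an $L^2$ isometry. It is onto $L^2[0,T]$, because the inverse formula $\phi_t=a_t-\int_0^t\frac{a_u}{T-u}du$ gives a round trip whenever $a$ vanishes near $T$. With $R_t:=\int_t^T(S_u-S_t)du$ and $r_t:=\E_t[R_t]$, the Fubini theorem yields
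$$
V^\phi=\int_0^T\left(\frac{a_tR_t}{T-t}-\frac\Lambda2a_t^2\right)dt,\qquad v(\mathbb F)=\frac1{2\Lambda}\int_0^T\frac{\E[r_t^2]}{(T-t)^2}dt.
$$
The rule (\ref{feed}) has $\Lambda(T-t)a_t=r_t-\E_t[r_{\tau(t)}]$. Also, $(T-t)^{-2}=\rho^2\tau'(t)(T-\tau(t))^{-2}$. By the Jensen inequality and a change of variables,
$$
v(\mathbb F)-\E[V^\phi]\le\frac1{2\Lambda}\int_0^T\frac{\E[r_{\tau(t)}^2]}{(T-t)^2}dt=\rho^2v(\mathbb F),
$$
and $1-\rho^2$ is the right hand side of (\ref{temp}). Conversely, let $h$ buy one share at a constant rate on $[0,t+\Delta]$ and sell it at a constant rate afterwards. Then (\ref{K}) gives $K_t\ge\frac{(t+\Delta)(T-t)}{\Delta T}$. The choice $t=(T-\Delta)/2$ proves (\ref{temp}).

It matters that $\tau$ discards part of the available forecasts. With $\tau(t)=(t+\Delta)\wedge T$ and exact previews, (\ref{feed}) is the frontrunner's strategy from \cite[Example 1.2]{DG}. For deterministic paths, $R_t/(T-t)$ is an arbitrary element of $L^2[0,T]$. So the same computation shows that this choice guarantees exactly $1-(1-\Delta/T)^2$, which is about half of (\ref{temp}) for small $\Delta$.
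\end{exm}

\section{The Case of Convex Decay Kernels}
In this section $\cE$ is given by (\ref{prop}), where $\Lambda>0$ and $G:(0,\infty)\to[0,\infty)$ is convex, nonincreasing and integrable near zero. Adding a constant to $G$ does not change the cost of a round trip, so we assume that $G(\infty)=0$. Then $G(t)=\int(z-t)^+\nu(dz)$, where $\nu=G''$ is a measure on $(0,\infty)$ with $\int(z\wedge z^2)\nu(dz)<\infty$.

We work with positions instead of rates. Thus $\cH$ becomes the Sobolev space $H^1_0(0,T)$, whose elements we extend by zero, and we write $\cE(\Phi)$ for $\cE(\dot\Phi,\dot\Phi)$. The competitors for $\Phi$ in (\ref{K}) are the $\Psi\in\cH$ with $\Psi=0$ on $[0,t]$ and $\Psi=\Phi$ on $[t+\Delta,T]$. Since $(z-|t-u|)^+$ is the length of the set $\{y:t,u\in[y,y+z]\}$,
\begin{equation}\label{dir}
\cE(\Phi)=\Lambda\int_{\mathbb R}\dot\Phi_y^2dy+\int_0^\infty D_z(\Phi)\nu(dz),\qquad D_z(\Phi):=\int_{\mathbb R}(\Phi_{y+z}-\Phi_y)^2dy.
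\end{equation}
The same formula holds for positions which do not return to zero, if we extend them as constants. For $\Phi\in\cH$, with the Fourier transform $\widehat\Phi(\xi)=\int e^{-i\xi y}\Phi_ydy$, we get
\begin{equation}\label{psi}
\cE(\Phi)=\frac1{2\pi}\int_{\mathbb R}\psi(\xi)|\widehat\Phi(\xi)|^2d\xi,\qquad\psi(\xi):=\Lambda\xi^2+2\int_0^\infty(1-\cos z\xi)\nu(dz).
\end{equation}
We will also use the product estimate
\begin{equation}\label{prod}
D_z(\chi\Phi)^{1/2}\le D_z(\Phi)^{1/2}+\left(\int_{\mathbb R}\Phi_y^2(\chi_{y+z}-\chi_y)^2dy\right)^{1/2},\qquad 0\le\chi\le1.
\end{equation}

\subsection{A Probabilistic Formula and a Universal Bound}
Let $Z$ be the symmetric L\'evy process with $\E[e^{i\xi(Z_s-Z_0)}]=e^{-s\psi(\xi)}$. Its state space is the time axis of the liquidation problem. A \emph{downcrossing} of $[t,t+\Delta]$ is a visit to $[t+\Delta,\infty)$ followed by a visit to $(-\infty,t]$. Set
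$$
p_n(t):=\sup_{0<y<T}\mathbb P_y\big(Z\mbox{ completes $n$ downcrossings of $[t,t+\Delta]$ strictly before leaving }(0,T)\big).
$$

\begin{thm}\label{levy}
For every $\Lambda>0$ and every convex kernel $G$ as above,
$$
c(\Delta)=1-\sup_{0<t<T-\Delta}\ \lim_{n\to\infty}p_n(t)^{1/n}\ \ge\ \frac{4\Delta}{\big(\sqrt{T+2\Delta}+2\sqrt\Delta\big)^2}.
$$
\end{thm}

Both the lower bound and (\ref{temp}) are asymptotic to $4\Delta/T$ as $\Delta/T\to0$. In this sense, purely temporary impact is the worst convex kernel. The first step of the proof follows the projection and stochastic interpretations of the Schwarz alternating method in \cite{Li}.

\begin{proof}
\textbf{Step I:} We prove the equality. By (\ref{psi}), $\cE$ is the Dirichlet form of $Z$. Its domain is $H^1(\mathbb R)$, so points have positive capacity. For a bounded open interval $U$, let $\sigma_U$ be the exit time from $U$ and put $\Pi_U\Phi(y):=\E_y[\Phi(Z_{\sigma_U})]$. We use the following fact \cite[Theorem 4.6.5]{FOT}: for $\Phi\in H^1(\mathbb R)$, the function $\Phi-\Pi_U\Phi$ is the $\cE$-orthogonal projection of $\Phi$ onto $H_0^1(U)$.

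Fix $t$. On $\cH$ we thus have $\Pi_1:=\Pi_{(0,t+\Delta)}=I-Q_t$ and $\Pi_2:=\Pi_{(t,T)}=I-P_t$. By (\ref{Kt}), the positive operator $W:=\Pi_2\Pi_1\Pi_2$ has norm $\rho_t^2:=1-1/K_t$. By the strong Markov property, $(\Pi_1\Pi_2)^n\Phi(y)$ is the expectation of $\Phi(Z)$ at the end of the $n$th downcrossing, on the event that $Z$ has not left $(0,T)$ by then.

Let $\Phi\in C_c^\infty(0,T)$ with $\cE(\Phi)=1$. The generator of $Z$ maps $\Phi$ to a bounded function, so $|\langle\Psi,\Phi\rangle|\le C_\Phi\|\Psi\|_\infty$ for $\Psi\in\cH$. The spectral theorem and the Jensen inequality give
$$\langle W\Phi,\Phi\rangle^n\le\langle W^n\Phi,\Phi\rangle=\langle\Pi_2(\Pi_1\Pi_2)^n\Phi,\Phi\rangle\le C_\Phi\|\Phi\|_\infty\,p_n(t).$$
By density, $\rho_t^2\le\liminf_np_n(t)^{1/n}$.

For the converse, choose $\eta_1\in C_c^\infty(0,\infty)$ with $\eta_1\ge\mathbb I_{[t+\Delta,T]}$ and $\eta_2\in C_c^\infty(-\infty,T)$ with $\eta_2\ge\mathbb I_{[0,t]}$. The function $\eta:=\Pi_1\eta_1\wedge\Pi_2\eta_2$ belongs to $\cH$ and dominates the probability of completing one downcrossing before leaving $(0,T)$. The norm of $\cH$ dominates the uniform norm up to a constant. Hence
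$$p_{n+1}(t)\le\|(\Pi_1\Pi_2)^n\eta\|_\infty\le C\rho_t^{2n-1}.$$
We conclude that $p_n(t)^{1/n}\to\rho_t^2$, and Theorem \ref{main} gives the equality.

\medskip\noindent
\textbf{Step II:} We prove the inequality. Let $\chi$ be $0$ up to $t$, be $1$ from $t+\Delta$ on, and be linear in between. Then $\chi\Phi$ is a competitor for $\Phi$. A lattice $y+z\mathbb Z$ has at most $T/z+1$ points in $(0,T)$. Denoting by $\nabla$ the increments along it, we have on this lattice
$$\max\Phi^2\le\frac14\Big(\sum|\nabla\Phi|\Big)^2\le\frac{T/z+2}4\sum(\nabla\Phi)^2,\qquad\sum(\nabla\chi)^2\le1\wedge\frac z\Delta.$$
Multiply these bounds and integrate over $y\in[0,z)$. Since $(T/z+2)(1\wedge\frac z\Delta)\le T/\Delta+2$, (\ref{prod}) yields
$$D_z(\chi\Phi)\le\left(1+\tfrac12\sqrt{T/\Delta+2}\right)^2D_z(\Phi).$$
Dividing by $z^2$ and letting $z\to0$ gives the same bound for $\int\dot\Phi^2$. By (\ref{dir}), $K\le(1+\frac12\sqrt{T/\Delta+2})^2$, as required.
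\end{proof}

\subsection{Completely Monotone Kernels}
Now let $G(t)=\int_{(0,\infty)}e^{-\lambda t}\mu(d\lambda)$ for a nonnegative measure $\mu$. This class contains the exponential and the power-law kernels. We have $\psi(\xi)=\Lambda\xi^2+\int\frac{2\lambda\xi^2}{\lambda^2+\xi^2}\mu(d\lambda)$, and so
\begin{equation}\label{mono}
1\le\frac{\psi(\xi)}{\psi(\eta)}\le\frac{\xi^2}{\eta^2},\qquad 0<\eta\le\xi.
\end{equation}
Only the frequencies between $1/T$ and $1/\Delta$ turn out to matter. Put $\bar\psi(\xi):=\psi\big((\xi\vee\frac1T)\wedge\frac1\Delta\big)$ and
\begin{equation}\label{J}
J:=\sup_{r>0}\ \int_0^r\frac{d\xi}{\bar\psi(\xi)}\int_r^\infty\frac{\bar\psi(\xi)}{\xi^2}d\xi.
\end{equation}

\begin{thm}\label{cm}
There is an absolute constant $C$ such that for all $\Lambda>0$, all $0<\Delta<T$ and all completely monotone kernels $G$ which are integrable near zero,
$$\frac1{CJ}\le c(\Delta)\le\frac CJ.$$
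\end{thm}

By (\ref{Kt}), this is an estimate for an angle between past and future, of the kind introduced in \cite{HS}. For all sufficiently small $\Lambda$ (depending on the other parameters) it gives the following orders, with constants which depend at most on $\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
$G(t)$ & shape of $\psi$ on $[1/T,1/\Delta]$ & order of $c(\Delta)$\\
\hline
$e^{-t/t_0}$ & $(\xi\wedge t_0^{-1})^2$ & $(\Delta+t_0)/(T+t_0)$\\
$(t+t_0)^{-\gamma}$, \ $0<\gamma<1$ & $(\xi\wedge t_0^{-1})^{1+\gamma}$ & $\big((\Delta+t_0)/(T+t_0)\big)^\gamma$\\
$\log(1+T/t)$ & $\xi$ & $\big(1+\log(T/\Delta)\big)^{-2}$\\
\hline
\end{tabular}
\end{center}

\begin{proof}
By scaling we can take $T=1$. The letter $C$ denotes absolute constants. Since $\bar\psi$ is nondecreasing, the product in (\ref{J}) is at least $1$. For $r\notin[1,1/\Delta]$ it is a convex combination of $1$ and its value at the nearest endpoint. So the supremum can be restricted to $r\in[1,1/\Delta]$.

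Put $[\xi]:=|\xi|\vee1$, $w(\xi):=\psi([\xi])^{1/2}$ and $\|\Phi\|_w^2:=\int w^2|\widehat\Phi|^2d\xi$. For $\Phi\in\cH$ we have $\sup|\widehat\Phi|^2\le\frac1{2\pi}\int|\widehat\Phi|^2$, so $[-1,1]$ carries less than half of the mass of $|\widehat\Phi|^2$. Therefore
\begin{equation}\label{equiv}
2\pi\cE(\Phi)\le\|\Phi\|_w^2\le4\pi\cE(\Phi),\qquad\Phi\in\cH.
\end{equation}

\noindent
\textbf{Step I:} We prove that $K\le CJ$. Let $\chi$ be integrable with $|\chi|\le1$ and $|\widehat\chi(\xi)|\le C[\xi]^{-1}[\Delta\xi]^{-1}$. We claim that
\begin{equation}\label{mult}
\|\chi\Phi\|_w^2\le CJ\|\Phi\|_w^2\quad\mbox{for all }\Phi\in L^2(\mathbb R).
\end{equation}
In this claim we also allow $\Delta=1$, in which case $J=1$. We can assume that $f:=w\widehat\Phi\in L^2$. Then
$$
2\pi w(\xi)\widehat{\chi\Phi}(\xi)=(\widehat\chi*f)(\xi)+\int\widehat\chi(\xi-\eta)\left(\frac{w(\xi)}{w(\eta)}-1\right)f(\eta)d\eta.
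$$
The first term has $L^2$ norm at most $2\pi\|f\|_{L^2}$. We split the kernel of the second term into two parts.

By (\ref{mono}), $w(\xi)/w(\eta)$ lies between $1$ and $[\xi]/[\eta]$, so it differs from $1$ by at most $|\xi-\eta|/[\eta]$. On $\{[\xi]\le2[\eta]\}$ the kernel is thus bounded by $C/[\eta]\le C/(|\xi|+|\eta|)$. This part is bounded on $L^2$ by Hilbert's inequality.

On $\{[\xi]>2[\eta]\}$ we have $|\xi-\eta|\ge|\xi|/2$. By (\ref{mono}), the kernel is bounded by
$$C\,\frac{w(\xi)}{|\xi|\,[\Delta\xi]\,w(\eta)}\le C\,\frac{\bar\psi(|\xi|)^{1/2}}{|\xi|}\,\bar\psi(|\eta|)^{-1/2}\,\mathbb I_{|\eta|\le|\xi|}.$$
The weighted Hardy inequality \cite{Mu} states that the operator $f\mapsto u(\xi)\int_0^\xi u_1(\eta)f(\eta)d\eta$ on $L^2(0,\infty)$ has squared norm at most $4\sup_r\int_0^ru_1^2\int_r^\infty u^2$. So this part has squared norm at most $CJ$, and (\ref{mult}) follows.

Apply (\ref{mult}) to the trapezoid $\chi$ which rises from $0$ to $1$ on $[t,t+\Delta]$ and returns to $0$ on $[1,2]$. Together with (\ref{equiv}), this gives $K_t\le CJ$.

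\medskip\noindent
\textbf{Step II:} We prove that $J\le CK$. If $\Delta\ge1/2$, then $J\le4$ by (\ref{mono}). So let $\Delta<1/2$, fix $r\in[1,1/\Delta]$, and denote the two integrals in (\ref{J}) by $a$ and $b$. The function
$$f(y):=\frac1a\int_0^r\frac{\cos(\xi(y-1/2))}{w(\xi)^2}d\xi$$
satisfies $\|f\|_w^2=2\pi^2/a$, and $f(y)\ge1/2$ for $|y-1/2|\le1/r$. Let $\Phi$ be the product of $f$ with the trapezoid which is supported on $[0,1]$ and equals $1$ on $[1/4,3/4]$. By (\ref{mult}) with $\Delta=1$, we have $\cE(\Phi)\le C/a$.

Take $t=1/2-\Delta$. Any competitor $\Psi$ vanishes up to $t$ and is at least $1/2$ on $[\frac12,\frac12+\frac1{4r}]$. Hence $\int\dot\Psi^2\ge1/(4\Delta)$. Next, let $z>0$ and $\frac12\le y<\frac12+(z\wedge\frac1{4r})$. Along the lattice $y+z\mathbb Z$, the function $\Psi$ rises from $0$ to at least $1/2$ in at most $\Delta/z+2$ steps. These lattices are distinct, so
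$$D_z(\Psi)\ge\frac{z\wedge\frac1{4r}}{4(\Delta/z+2)}\ge\frac{m(z)}C,\qquad m(z):=\min\left\{\frac{z^2}\Delta,\,z,\,\frac1r\right\}.$$
On the other hand, (\ref{psi}) and the inequality $2(1-\cos z\xi)\le z^2\xi^2\wedge4$ give $b\le2\Lambda/\Delta+4\int m(z)\nu(dz)$. By (\ref{dir}), $b\le C\cE(\Psi)$. Thus $ab\le CK$.
\end{proof}

\subsection{Power-Law Decay}
For the power-law kernel we can also identify the constant.

\begin{thm}\label{power}
Let $G(t)=t^{-\gamma}$ with $0<\gamma<1$, and fix $T$. If $\Delta\to0$ and $0<\Lambda=o(\Delta^{1-\gamma})$, then
$$c(\Delta)\sim4\pi\,\frac{\Gamma\left(\frac{1+\gamma}2\right)^2}{\Gamma\left(\frac\gamma2\right)^2}\left(\frac\Delta T\right)^\gamma.$$
\end{thm}

The constant is about $1.44$ for $\gamma=1/2$. It tends to $4$ as $\gamma\to1$, in agreement with (\ref{temp}).

\begin{proof}
Let $\cE_\gamma$ be the transient part of the cost. We use two classical formulas. First, the least $\cE_\gamma$-cost of buying one share on $[0,\Delta]$ is
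$$\kappa_1\Delta^{-\gamma},\qquad\kappa_1:=\frac{\pi\,\Gamma(1+\gamma)}{\cos(\pi\gamma/2)\,\Gamma(\frac{1+\gamma}2)^2}.$$
It is attained by the square integrable rate proportional to $(u(\Delta-u))^{(\gamma-1)/2}$, whose potential is constant on $[0,\Delta]$ (see \cite{GSS}). Second, the Green function of $(0,T)$ for the stable process with exponent $|\xi|^{1+\gamma}$ equals $(u(T-u)/T)^\gamma/(\gamma\,\Gamma(\frac{1+\gamma}2)^2)$ at the point $(u,u)$ (see \cite{BGR}). The Green function is the reproducing kernel of the Dirichlet form, and $\cE_\gamma$ has the exponent $\frac\pi{\Gamma(\gamma)\cos(\pi\gamma/2)}|\xi|^{1+\gamma}$. Hence
$$
\sup_{\Phi\in\cH\setminus\{0\}}\frac{\|\Phi\|_\infty^2}{\cE_\gamma(\Phi)}=\sup_{\Phi\in\cH\setminus\{0\}}\frac{\Phi_{T/2}^2}{\cE_\gamma(\Phi)}=\kappa_2T^\gamma,\qquad\kappa_2:=\frac{\Gamma(\gamma)\cos(\pi\gamma/2)}{4^\gamma\pi\gamma\,\Gamma(\frac{1+\gamma}2)^2}.
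$$

Let $\chi$ be the position of the above purchase, shifted to $[t,t+\Delta]$. Then $0\le\chi\le1$ and $\cE(\chi)=\kappa_1\Delta^{-\gamma}+O(\Lambda/\Delta)\sim\kappa_1\Delta^{-\gamma}$. By (\ref{dir}) and (\ref{prod}),
$$\cE(\chi\Phi)^{1/2}\le\cE(\Phi)^{1/2}+\|\Phi\|_\infty\cE(\chi)^{1/2}.$$
Thus $\limsup\Delta^\gamma K\le\kappa_1\kappa_2T^\gamma$.

Conversely, fix $\Phi\in\cH\setminus\{0\}$ and take $t=T/2-\Delta$. A competitor $\Psi$ buys $\Phi_{T/2}$ shares on $[t,T/2]$, and afterwards trades at a rate which does not depend on $\Delta$. The triangle inequality gives $\cE(\Psi)^{1/2}\ge|\Phi_{T/2}|(\kappa_1\Delta^{-\gamma})^{1/2}-O(1)$. Since $\cE(\Phi)\to\cE_\gamma(\Phi)$ and $\Phi$ is arbitrary, $\liminf\Delta^\gamma K\ge\kappa_1\kappa_2T^\gamma$. Finally, the duplication formula gives $\kappa_1\kappa_2=\Gamma(\frac\gamma2)^2/\big(4\pi\Gamma(\frac{1+\gamma}2)^2\big)$.
\end{proof}

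\section{The Case of Nonlinear Price Impact}
Let $1<p<\infty$ and $q:=p/(p-1)$. We now replace the quadratic cost in (\ref{V}) by $\frac\Lambda p\int_0^T|\phi_t|^pdt$, as in \cite{GR}. Square-root impact corresponds to $p=3/2$. Models are required to satisfy $\E\int_0^T|S_t|^qdt<\infty$, forecast curves are elements of $L^q[0,T]$, and strategies satisfy $\int_0^T|\phi_t|^pdt<\infty$.

The signal-free schedule is $\phi^0\equiv-\Phi_0/T$. Let $v(\mathbb F)$ and $v(\mathbb G)$ be the suprema of $\E[V^{\phi^0+\phi}-V^{\phi^0}]$ over the corresponding round trips $\phi$, and define $c(\Delta)$ by (\ref{c}). This quantity may now depend on $\Phi_0$.

\begin{thm}\label{nonlin}
There is a constant $C$, which depends only on $p$, such that for all $\Lambda>0$, $\Phi_0\in\mathbb R$ and $0<\Delta<T$,
$$\frac1C\left(\frac\Delta T\right)^{\max\{1,\,q/2\}}\le c(\Delta)\le C\left(\frac\Delta T\right)^{\max\{1,\,q/2\}}.$$
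The lower bound is guaranteed by an explicit rule which does not depend on the model.
\end{thm}

Thus concavity of the impact ($p<2$) makes a short forecast horizon more harmful, whereas by Theorem \ref{power} slow decay makes it less harmful. For $p<2$ the worst order is produced by an accumulation of many small price moves which lie beyond the forecast horizon.

The rule combines short round trips with a small position which follows the accumulated forecast. The second component is in the spirit of the pathwise martingale inequalities of \cite{ABPST}. The bound (\ref{dual}) below is the weak duality inequality of \cite{GR}, and the shifted power functions are borrowed from \cite{DE}.

\begin{proof}
Dividing $S$ by $\Lambda$, we can take $\Lambda=1$. The constants $C$, and those implied by $\asymp$, depend only on $p$.

\medskip\noindent
\textbf{Step I:} We collect some elementary facts. For a round trip $\phi$,
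$$V^{\phi^0+\phi}-V^{\phi^0}=-\int_0^T\big(\phi_tS_t+\ell(\phi_t)\big)dt,$$
where $\ell(x)$ is $|\phi^0+x|^p/p$ minus its tangent line at $x=0$. The convex conjugate $\ell^*(y)$ is $|y_0+y|^q/q$ minus its tangent line at $y=0$, where $y_0:=\mathrm{sgn}(\phi^0)|\phi^0|^{p-1}$. Put $b:=|y_0|$ and
$$f(y):=(b+|y|)^{q-2}y,\qquad L(y):=\int_0^yf(u)du,$$
with $f(0)=0$. The function $L$ is even and convex. Taylor's formula gives
\begin{equation}\label{orl}
\ell(x)\asymp(|\phi^0|+|x|)^{p-2}x^2,\qquad\ell^*(y)\asymp L(y)\asymp(b+|y|)^{q-2}y^2\asymp\ell(f(y)).
\end{equation}
In particular $\ell(\pm x\pm x')\le C(\ell(x)+\ell(x'))$, the same holds for $L$, and $\ell(\varepsilon x)\le C\varepsilon^{p\wedge2}\ell(x)$ for $0<\varepsilon\le1$.

Set $n:=2T/\Delta>2$ and $\lambda:=n^{-\max\{1,q/2\}}$. We claim that
\begin{equation}\label{key}
\ell\big(\lambda n\,(f(a+d)-f(a))\big)\le C\big(\lambda L(a)+L(d)\big),\qquad a,d\in\mathbb R.
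\end{equation}
If $q\le2$, then $f$ is odd and concave on $[0,\infty)$, so $|f(a+d)-f(a)|\le2|f(d)|$. If $q>2$ and $|a|\le b\vee|d|$, the mean value theorem gives $|f(a+d)-f(a)|\le C|f(d)|$. In both cases (\ref{key}) follows from (\ref{orl}), since $\lambda n\le1$. In the remaining case,
$$\lambda n|f(a+d)-f(a)|\le C\left(|a|/\sqrt n\right)^{q-2}|d|\le C\left(|a|/\sqrt n+|d|\right)^{q-1}.$$
For $q>2$ we have $\ell(x)\le C|x|^p$ and $|y|^q\le CL(y)$, so (\ref{key}) follows again.

Finally, let $N$ be a martingale on $[0,T)$ with respect to $\mathbb F$ (or $\mathbb G$) such that $\E\int_0^T|N_t|^qdt<\infty$. Then the corresponding value satisfies
\begin{equation}\label{dual}
v\le\E\int_0^T\ell^*(N_t-S_t)dt.
\end{equation}
Indeed, a round trip has expected gain $-\infty$ unless $\phi\in L^p(dt\otimes\mathbb P)$. For such $\phi$ and $s<T$, we have $\E\int_0^s\phi_tN_tdt=-\E[N_s\int_s^T\phi_tdt]$. By the H\"older and Jensen inequalities, this is at most $\|\phi\|_{L^p}(\E\int_s^T|N_t|^qdt)^{1/q}$ in absolute value. Hence $\E\int_0^T\phi_tN_tdt=0$, and the Young inequality gives (\ref{dual}).

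\medskip\noindent
\textbf{Step II:} We bound $v(\mathbb F)$ in terms of the available forecasts. For $k\ge0$ put
$$t_k:=T\big(1-(1-1/n)^k\big),\qquad I_k:=[t_k,t_{k+1}),\qquad\delta_k:=t_{k+1}-t_k=\frac{T-t_k}n.$$
Then $\delta_k/2\le\delta_{k+1}\le\delta_k\le\Delta/2$. Let $\bar S_k$ be the average of $S$ over $I_k$, and define
$$\beta_t:=\E_t[\bar S_{k+1}]-S_t\ \ (t\in I_k),\qquad d_k:=\E_{t_k}[\bar S_{k+1}-\bar S_k],\qquad A_k:=\sum_{j<k}d_j.$$
Since $t_{k+2}-t_k\le\Delta$, the process $\beta$ has a $\mathbb G$-progressively measurable version and $A_{k+1}$ is $\cG_{t_k}$-measurable. Set
$$B:=\E\int_0^TL(\beta_t)dt,\qquad Y:=\E\sum_k\delta_kL(A_k).$$
We have $d_k=\E_{t_k}[\delta_k^{-1}\int_{I_k}\beta_tdt]$, so the Jensen inequality gives
\begin{equation}\label{jensen}
\E\sum_k\delta_kL(d_k)\le B.
\end{equation}
It also shows that $\E\sum\delta_k|\bar S_k|^q$, $\E\int|\beta_t|^qdt$ and $\E\sum\delta_k|d_k|^q$ are finite. The sequence $\delta_k^{1/q}A_k$ is the convolution of $\delta_k^{1/q}d_k$ with a summable geometric sequence, so $\E\sum\delta_k|A_k|^q<\infty$. Consequently $B$ and $Y$ are finite, and all the series below converge absolutely.

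Define $N_t:=\E_t[\bar S_{k+1}]-A_{k+1}$ for $t\in I_k$. By the definition of $d_{k+1}$, this formula remains valid at $t=t_{k+1}$. Hence $N$ is an $\mathbb F$-martingale on $[0,T)$. On $I_k$ we have $N-S=\beta-A_{k+1}$, so (\ref{orl}) and (\ref{dual}) give
\begin{equation}\label{upper}
v(\mathbb F)\le C(B+Y).
\end{equation}

\noindent
\textbf{Step III:} We construct the rule. For $t\in I_k$, with $I_{-1}:=\emptyset$, put
$$
\phi^1_t:=f(\beta_t)-\frac1{\delta_k}\int_{I_{k-1}}f(\beta_u)du,\qquad\phi^2_t:=n\big(f(A_{k+1})-f(A_k)\big)-f(A_{k+1}).
$$
Both processes are $\mathbb G$-progressively measurable and belong to $L^p(dt\otimes\mathbb P)$. Their positions at time $t_k$ are $\int_{I_{k-1}}f(\beta_u)du$ and $(T-t_k)f(A_k)$. These tend to zero, so both are round trips.

Conditioning gives
$$-\E\int_0^T\phi_t^1S_tdt=\sum_k\E\int_{I_k}f(\beta_t)(\bar S_{k+1}-S_t)dt=\E\int_0^T\beta_tf(\beta_t)dt\ge B.$$
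Summation by parts, conditioning and the convexity of $L$ give
$$
-\E\int_0^T\phi_t^2S_tdt=\E\sum_k(T-t_{k+1})f(A_{k+1})d_k\ge\E\sum_k(T-t_{k+1})\big(L(A_{k+1})-L(A_k)\big)=Y.
$$
Next, we estimate the costs. By (\ref{orl}) and the Jensen inequality, $\E\int_0^T\ell(\phi^1_t)dt\le CB$. By convexity, $\ell(\lambda f(a))\le C\lambda L(a)$. Together with (\ref{key}) and (\ref{jensen}), this gives $\E\int_0^T\ell(\lambda\phi_t^2)dt\le C(\lambda Y+B)$.

Hence the expected gain of $\phi:=\varepsilon(\phi^1+\lambda\phi^2)$ is at least $(\varepsilon-C\varepsilon^{p\wedge2})(B+\lambda Y)$. Choose $\varepsilon\in(0,1]$, depending only on $p$, so that the first factor is positive. By (\ref{upper}), the gain is at least $\lambda v(\mathbb F)/C$. This proves the lower bound.

\medskip\noindent
\textbf{Step IV:} We prove the upper bound. Let $M$ be either the process $\zeta\,\mathbb I_{[T/2,T]}$, where $\zeta=\pm1$ with equal probabilities, or a standard Brownian motion. Take $S=\sigma M$ with $\sigma>0$, and let $\cF_0$ contain the whole path. Then $N_t:=S_{(t+\Delta)\wedge T}$ is a $\mathbb G$-martingale. As $\sigma\to\infty$, we have $\sigma^{-q}\ell^*(\sigma y)\to|y|^q/q$ and $\sigma^{-q}\ell(\sigma^{q-1}x)\to|x|^p/p$. By (\ref{dual}) and dominated convergence,
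$$\limsup_{\sigma\to\infty}\sigma^{-q}v(\mathbb G)\le\frac1q\,\E\int_0^T|M_{(t+\Delta)\wedge T}-M_t|^qdt.$$
The right hand side is at most $\Delta/q$ in the first case and $CT\Delta^{q/2}$ in the second.

On the other hand, let $h:=\mathbb I_{[0,T/2)}-\mathbb I_{[T/2,T]}$ and $U:=-\frac1T\int_0^Th_tM_tdt$. The round trip $\mathrm{sgn}(U)|\sigma U|^{q-1}h$ shows that $\liminf_{\sigma\to\infty}\sigma^{-q}v(\mathbb F)\ge T\,\E|U|^q/q$. This is of order $T$ in the first case and $T^{1+q/2}$ in the second. Hence $c(\Delta)\le C\min\{\Delta/T,(\Delta/T)^{q/2}\}$.
\end{proof}

\begin{remark}
The results do not extend to markets with a bid-ask spread. Let $\Phi_0=0$ and $T>3\Delta$, and add the cost $s\int_0^T|\phi_t|dt$ with $s>0$. Then $\ell^*=0$ on $[-s,s]$. Let $S$ make independent symmetric jumps $\pm s$ at the times $\Delta$, $2\Delta$ and $3\Delta$, all of them $\cF_0$-measurable. Applying (\ref{dual}) with $N_t=S_{(t+\Delta)\wedge T}$ gives $v(\mathbb G)=0$. However, $v(\mathbb F)>0$, since with positive probability the price moves by $3s$, which exceeds the spread $2s$. So in this case $c(\Delta)=0$.
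\end{remark}

\end{document}
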